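\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cut}{\mathrm{cut}}

\title{TU-games with utilities: quasiconvexity and the complexity of the $\uu$-prenucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computation of the $\uu$-prenucleolus is studied. For utilities that depend on a coalition only through its size, we determine how many queries for a maximum-excess coalition outside a subspace are needed. Up to factors polynomial in the number $n$ of players and in the number of digits, the answer is $\binom nd$, where $d$ measures the failure of quasiconvexity in size and excess. On convex games, the weighted nucleolus with weights $|S|^\alpha$, $\alpha$ rational, can be approximated in polynomial time if $\alpha\le0$ or $\alpha\ge1$, and is NP-hard to approximate to inverse polynomial accuracy otherwise. On matching games, balanced or not, every size-dependent utility is tractable. The positive results rest on an algorithm that approximates the $\uu$-prenucleolus to any accuracy and only ever compares utilities.
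\end{abstract}

\section{Introduction}

The prenucleolus (Schmeidler, 1969) regards a given excess as equally serious whichever coalition has it. The percapita prenucleolus (Grotte, 1970) and the weighted prenucleoli (Derks and Haller, 1999) compare coalitions in other ways. Dornai and Pint\'er (2024) placed these solutions in one family. Each coalition evaluates its excess by an increasing utility function, and the $\uu$-prenucleolus lexicographically minimizes the ordered vector of utilities. It is a special case of the general nucleolus of Maschler, Potters and Tijs (1992).

The motivation of that work is computational. It extends the characterization set of Huberman (1980) to games with utilities, and Dornai and Pint\'er (2025) add a dual version. Earlier, Solymosi (2019) had obtained characterization sets for weighted nucleoli of balanced games. Two questions remain. First, the lexicographic center algorithm leads to nonlinear programs, and no method is given for solving them. Second, it is not known which utility functions can be handled efficiently when no small characterization set is at hand.

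Much more is known about the nucleolus itself. It is computable in polynomial time for convex games (Faigle, Kern and Kuipers, 2001), for matching games (K\"onemann, Pashkovich and Toth, 2020), and for games whose excesses can be optimized by suitable dynamic programs (K\"onemann and Toth, 2020). Ebert and Ellerbrock (2026) and Lu, Xiao and Fang (2026) isolate a general sufficient condition: one must be able to find a coalition of maximum excess outside a given linear subspace. We call this task an \emph{excess query}.

In this paper we ask for which utility functions the $\uu$-prenucleolus is as easy as the prenucleolus. When utilities depend on coalitions only through their sizes, the answer is governed by one property: \emph{quasiconvexity of the utility as a function of the pair (size, excess)}. Below, to compute means to approximate within $\varepsilon$, given a bound on the size of the solution, with polynomial dependence on $\log(1/\varepsilon)$. For weighted prenucleoli with rational data the algorithms are exact.

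We first show that, for an arbitrary utility function, it suffices to be able to name a most dissatisfied coalition outside a subspace (Theorem \ref{th:ordinal}). No convexity, smoothness or Lipschitz condition is needed. Hence every explicitly given characterization set of polynomial size yields a polynomial algorithm.

Our main result is Theorem \ref{th:main}. To each size-dependent utility function we assign an integer $d$, which is zero exactly in the quasiconvex case. Up to polynomial factors, $\binom nd$ excess queries are sufficient and, at high enough accuracy, necessary. So every efficient implementation of excess queries computes all quasiconvex $\uu$-prenucleoli. Among the weighted prenucleoli with a fixed rational weight sequence of polynomial bit length, polynomially many queries suffice only for eventually affine weights. On balanced games they suffice exactly for eventually convex weights.

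The same boundary appears on convex games. For utilities that are continuous in the population share, vanish at zero excess and satisfy a growth condition, quasiconvexity at negative excesses gives polynomial time. Its failure forces exponentially many evaluations of the game, even at constant accuracy (Theorem \ref{th:convex}). Thus the nucleolus and the percapita nucleolus of convex games are easy, while all weights $|S|^\alpha$ strictly between them are hard. For rational $\alpha$ they are NP-hard already on graph games, whose nucleolus is given by a formula. Matching games behave differently: there every size-dependent utility is tractable (Theorem \ref{th:matching}). This extends the theorem of K\"onemann, Pashkovich and Toth (2020), with a short proof.

Section \ref{sec:pre} fixes the notation and the model of computation. Section \ref{sec:ordinal} gives the general algorithm, and Section \ref{sec:main} proves the main theorem. Sections \ref{sec:convex} and \ref{sec:matching} treat convex games and matching games. The last section concludes.

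\section{Preliminaries}\label{sec:pre}

Let $N=\{1,\dots,n\}$. A game is a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. The coalitions other than $\emptyset$ and $N$ are non-trivial. We write $x(S)=\sum_{i\in S}x_i$, $e(S,x)=v(S)-x(S)$ and $I^*(v)=\{x\in\R^N\colon x(N)=v(N)\}$. The characteristic vector of $S$ is $\chi_S$, and $\|\cdot\|$ is the maximum norm. A game is balanced if its core is nonempty. A coalition $S$ is \emph{outside} a linear subspace $L$ if $\chi_S\notin L$.

\begin{definition}[Dornai and Pint\'er, 2024]
A utility function $\uu$ is a family of continuous, strictly increasing functions $u_S\colon\R\to\R$ with a common range, one for each non-trivial coalition $S$.
\end{definition}

We call $u_S(e(S,x))$ the \emph{level} of $S$ at $x$. The utility function is \emph{normalized} if $u_S(0)=0$ for all $S$, and \emph{anonymous} if $u_S=u_{|S|}$ depends only on $|S|$. The weighted prenucleoli are given by $u_S(e)=e/q_S$ with $q_S>0$.

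A family $\mathcal B$ of coalitions is balanced if $\sum_{S\in\mathcal B}\lambda_S\chi_S=\chi_N$ for some strictly positive weights. We use three elementary facts.
\begin{itemize}
\item[(B1)] A nonempty family closed under complements is balanced.
\item[(B2)] If $a(N)=0$ and a balanced family has a member with $a(S)>0$, then it has a member with $a(T)<0$.
\item[(B3)] A balanced family stays balanced when coalitions in its linear span are added.
\end{itemize}

A family $\mathcal A^*$ of non-trivial coalitions is \emph{admissible} if it is balanced and its characteristic vectors span $\R^N$. The $\uu$-prenucleolus with feasible coalitions $\mathcal A^*$ consists of the points of $I^*(v)$ at which the non-increasingly ordered vector of levels of the members of $\mathcal A^*$ is lexicographically minimal. We use the following result of Dornai and Pint\'er (2024, Sections 6 and 7). The criterion in it goes back to Kohlberg (1971) and Maschler, Potters and Tijs (1992).

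\begin{theorem}\label{th:kohlberg}
If $\mathcal A^*$ is admissible, then the $\uu$-prenucleolus is a single point $\nu=\nu(v)$. A point $x\in I^*(v)$ equals $\nu$ if and only if every nonempty level set $\{S\in\mathcal A^*\colon u_S(e(S,x))\ge t\}$ is balanced.
\end{theorem}

Unless stated otherwise, all non-trivial coalitions are feasible. A \emph{characterization set} is an admissible family that gives the same point $\nu$. If $\uu$ is normalized and $v$ is balanced, then $\nu$ lies in the core.

An algorithm receives $n$, $v(N)$, an accuracy $\varepsilon\in(0,1)$, and an integer $V\ge2$ that bounds $\|\nu\|$ and all $|v(S)|$. It \emph{approximates} $\nu$ if it returns $x$ with $\|x-\nu\|\le\varepsilon$. Our algorithms use $\uu$ only through \emph{comparisons}, that is, tests of the form $u_S(a)\le u_T(b)$. The symbol $\poly$ stands for a polynomial in $n$ and $\log(V/\varepsilon)$ that does not depend on $\uu$.

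Bounds on the number of queries hold for real-valued games. Bounds on running time assume rational values, may also depend polynomially on their bit length, and count a query or a comparison as one step. Our query lower bounds hold for randomized algorithms that succeed with probability $2/3$, know $\uu$ completely and have unlimited computing power.

\section{An ordinal algorithm for the $\uu$-prenucleolus}\label{sec:ordinal}

At each stage, the lexicographic center algorithm must decide exactly which coalitions have become fixed. With nonlinear utilities the optimal values are in general known only approximately, so this decision is problematic. In this section we avoid the stages altogether. Let $\uu$ be arbitrary and let $\mathcal A^*$ be admissible.

\begin{definition}
A complaint query consists of a point $x\in I^*(v)$ and a proper subspace $L$ of $\R^N$ containing $\chi_N$. The answer is a member of $\mathcal A^*$ outside $L$ whose level at $x$ is highest among such members.
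\end{definition}

By Cramer's rule, if a $0$--$1$ vector is a linear combination of linearly independent $0$--$1$ vectors, then the coefficients have absolute value at most $n!$.

\begin{lemma}\label{lem:sparse}
If $\mathcal B$ is balanced and $S\in\mathcal B$, then
\[
\chi_S=\lambda_N\chi_N-\sum_{T\in\mathcal B'}\lambda_T\chi_T
\]
for some $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|<n$, where $0\le\lambda_T\le n!$ and $|\lambda_N|\le n!$.
\end{lemma}

\begin{proof}
Modulo $\chi_N$, the vector $-\chi_S$ lies in the cone generated by $\mathcal B$. By Carath\'eodory's theorem it lies in the cone of a subfamily that is linearly independent modulo $\chi_N$. Now apply Cramer's rule.
\end{proof}

\begin{remark}\label{rem:V}
Suppose that $\uu$ is normalized and the singletons are feasible, and let $W=\max_S|v(S)|$. Then $\|\nu\|\le n^2n!\,W$, so a bound on the game supplies $V$. Indeed, if $e(\{i\},\nu)\le0$, then $\nu_i\ge-W$. Otherwise, apply Lemma \ref{lem:sparse} to the level set at the level of $\{i\}$. Its members satisfy $\nu(T)<W$, so $\nu_i\ge-n\,n!\,W$. Efficiency gives the upper bound.
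\end{remark}

Given $x\in I^*(v)$, let $L_0$ be the span of $\chi_N$. For $j=1,\dots,n-1$, let $S_j$ be the answer to the query $(x,L_{j-1})$, and let $L_j$ be spanned by $L_{j-1}$ and $\chi_{S_j}$. Put
\[
C=n(n!)^2,\qquad \kappa=\frac1{4C+1},\qquad \gamma=\frac{\kappa^{n-1}}{2\,n!},\qquad c(x)=\sum_{j=1}^{n-1}\kappa^j\chi_{S_j}.
\]
Then $\|c(x)\|_1\le1$, and $c(x)$ is not a multiple of $\chi_N$. Rapidly decreasing weights have been used to encode the nucleolus since Kohlberg (1972). The point of the next lemma is that one choice of weights works for all utility functions.

\begin{lemma}\label{lem:cut}
For every $x\in I^*(v)$ we have $c(x)\cdot(\nu-x)\ge\gamma\|\nu-x\|$.
\end{lemma}

\begin{proof}
Let $y=\nu-x$ and $z_j=y(S_j)$. Note that $y(N)=0$. We claim that
\begin{equation}\label{eq:lex}
z_j\ge-C\sum_{i<j}|z_i|\qquad(j=1,\dots,n-1).
\end{equation}
We may assume that $z_j<0$. Then the level $t$ of $S_j$ at $\nu$ is higher than its level at $x$. The level set of $\nu$ at $t$ is balanced, so Lemma \ref{lem:sparse} gives $z_j=-\sum_T\lambda_Ty(T)$, where every $T$ has level at least $t$ at $\nu$.

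If $T$ is outside $L_{j-1}$, then its level at $x$ is at most that of $S_j$, hence below $t$. Therefore $y(T)<0$. If $\chi_T\in L_{j-1}$, then $y(T)\le n!\sum_{i<j}|z_i|$ by Cramer's rule. Summing over $T$ proves \eqref{eq:lex}.

It follows that $z_j\ge|z_j|-2C\sum_{i<j}|z_i|$. Consequently,
\[
c(x)\cdot y\ \ge\ \Big(1-\frac{2C\kappa}{1-\kappa}\Big)\sum_j\kappa^j|z_j|\ \ge\ \frac{\kappa^{n-1}}2\sum_j|z_j|.
\]
Finally, $\chi_N,\chi_{S_1},\dots,\chi_{S_{n-1}}$ is a basis of $\R^N$, so $\|y\|\le n!\sum_j|z_j|$.
\end{proof}

\begin{theorem}\label{th:ordinal}
For every utility function and every admissible family, $\nu$ can be approximated with $\poly$ complaint queries and $\poly$ further steps. No other access to $\uu$ or to the values of non-trivial coalitions is needed.
\end{theorem}

\begin{proof}
Let $B_r=\{z\in I^*(v)\colon\|z\|\le r\}$ and $0<\theta<1$. Run the central-cut ellipsoid method on $B_{V+1}$, and answer each point $x^k$ it proposes with the cut $c(x^k)\cdot(z-x^k)\ge0$. By Gr\"otschel, Lov\'asz and Schrijver (1988, Theorem 3.2.1), after a number $K$ of cuts and a running time that are polynomial in $n$ and $\log(V/(\gamma\theta))$, the part of $B_{V+1}$ satisfying all cuts contains no ball of $I^*(v)$ of radius $\gamma\theta$. Here $\log(1/\gamma)=O(n^2\log n)$. Consider the polytope
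\[
Q=\{z\in B_V\colon c(x^k)\cdot(z-x^k)\ge\gamma\|z-x^k\|\text{ for }k=1,\dots,K\}.
\]
It contains $\nu$ by Lemma \ref{lem:cut}. If some $z\in Q$ were at distance at least $\theta$ from every $x^k$, then the ball of radius $\gamma\theta$ around $z$ would lie in $B_{V+1}$ and satisfy all cuts. Hence $Q$ is covered by $K$ balls of radius $\theta$. Since $Q$ is convex, its diameter is at most $2K\theta$.

As $K$ is polynomial in $\log(1/\theta)$, we can achieve $2K\theta\le\varepsilon$ with $\log(1/\theta)\le\poly$. The polytope $Q$ is described by $O(nK)$ linear inequalities. We return any of its points, found by linear programming.
\end{proof}

\begin{corollary}\label{cor:exact}
\begin{itemize}
\item[(a)] For every utility function, if a characterization set $\mathcal C$ is listed together with its values, then $\nu$ can be approximated in $|\mathcal C|\cdot\poly$ steps.
\item[(b)] For a weighted prenucleolus whose weights and values are rationals of bit length at most $b$, polynomially many complaint queries in $n$ and $b$ give $\nu$ exactly. The answers, together with the singletons, form a characterization set.
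\end{itemize}
\end{corollary}

\begin{proof}
For (a), answer each query by scanning $\mathcal C$.

For (b), consider the system consisting of $x(N)=v(N)$ and all inequalities $e(S,x)/q_S\ge e(T,x)/q_T$ that hold at $\nu$. Every nonempty level set of a solution is a level set of $\nu$, so $\nu$ is the only solution by Theorem \ref{th:kohlberg}. Hence its bit length is polynomial in $n$ and $b$, and continued fractions recover it from an approximation. The answers and the singletons form an admissible family. All answers remain valid for the game restricted to this family, and so do the bounds on $V$ (Remark \ref{rem:V}) and on the bit length. The algorithm therefore returns the same point for both games.
\end{proof}

\section{The query complexity of the $\uu$-prenucleolus}\label{sec:main}

From now on $\uu$ is anonymous. The following queries do not involve $\uu$.

\begin{definition}
An excess query consists of a vector $y\in\R^N$ and a proper subspace $L$ containing $\chi_N$. The answer is a coalition $S$ maximizing $v(S)-y(S)$ among the coalitions outside $L$, together with $v(S)$.
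\end{definition}

For $t$ in the range of $\uu$, let $g_t(s)=u_s^{-1}(t)$ for $s=1,\dots,n-1$. This is the indifference curve of level $t$ in the plane of sizes and excesses.

\begin{definition}
A size $s\in\{2,\dots,n-2\}$ is a kink at level $t$ if
\[
g_t(s-1)+g_t(s+1)>2g_t(s).
\]
The depth $d(\uu)$ is the maximum of $\min\{s,n-s\}$ over all kinks at all levels, and is $0$ if there are none. For normalized $\uu$, the number $d^-(\uu)$ is defined in the same way using only negative levels.
\end{definition}

Thus $d(\uu)=0$ means that every $g_t$ is concave. Equivalently, $u_s(e)$ is quasiconvex in $(s,e)$.

\begin{example}
For weights $q(s)$ we have $g_t(s)=t\,q(s)$. So $s$ is a kink if the second difference of $q$ at $s$ is nonzero, and a kink at a negative level if it is negative. The prenucleolus and the percapita prenucleolus have depth $0$. So does the nonlinear utility defined by $g_t(s)=t+st^3$. For $n\ge4$, the reciprocal percapita utility $u_s(e)=se$ of Dornai and Pint\'er (2024) has $d^-=0$ but $d=\lfloor n/2\rfloor$.
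\end{example}

We begin with the upper bound.

\begin{lemma}\label{lem:upper}
A complaint query can be answered with $O(n^2)\binom nd$ excess queries and comparisons, where $d=d(\uu)$.
\end{lemma}

\begin{proof}
We first partition $2^N$ into intervals $\{S\colon A\subseteq S\subseteq N\setminus B\}$. Inspect the players $1,2,\dots$ in turn. Stop as soon as $d$ members and $d$ non-members of $S$ have been seen, or when no player is left. Each outcome is an interval. It is determined by the inspected members or by the inspected non-members, and the determining set has at most $d$ elements. So there are at most $2\sum_{j\le d}\binom nj=O(n)\binom nd$ intervals. Each of them is a single coalition or contains only sizes between $d$ and $n-d$. On the non-trivial sizes in that range every $g_t$ is concave.

An excess query can be confined to an interval. To do so, lower $y$ on $A$ and raise it on $B$ by more than $2V+\|y\|_1$. If the answer is not in the interval, then the interval has no coalition outside $L$.

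Fix an interval and a complaint query $(x,L)$. Consider the points $(|S|,e(S,x))$ for the coalitions of the interval that are outside $L$. A confined query with $y=x+\mu\chi_N$ returns a point that maximizes $e-\mu s$. We find the upper boundary of the convex hull of these points by the method of Eisner and Severance (1976). Start with a very large and a very small $\mu$. Then repeatedly query the slope of the segment between two consecutive known points. Each query either certifies the segment or finds a boundary point of a new size, so $O(n)$ queries suffice.

Let $t$ be the highest level among the coalitions found. Their points lie on or below the piecewise linear interpolation of $g_t$. By concavity, so does the whole hull. Hence $t$ is the highest level of a coalition of the interval outside $L$. It remains to compare the intervals.
\end{proof}

For the lower bound we raise the value of one secret coalition slightly, in the spirit of Nisan and Segal (2006). The difficulty is that a query can use its subspace to remove the coalitions that conceal the secret one. The next lemma limits this possibility.

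For coalitions $S$ and $T$, let $[S,T]=\{R\colon S\cap T\subseteq R\subseteq S\cup T\}$. For $R\in[S,T]$, define $R'\in[S,T]$ by $\chi_R+\chi_{R'}=\chi_S+\chi_T$.

\begin{lemma}\label{lem:cube}
Let $|S|=|T|=s$ and $|S\setminus T|\ge3$. Let $a\in\R^N$ satisfy $a(S)\ne0$ and $a(T)\ne0$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $a(R)\ne0$ and $a(R')\ne0$ for some $R\in[S,T]$ of size $s+1$;
\item[(ii)] $a(R)\ne0$ for every $R\in[S,T]$ with $|R|\ne s\pm1$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (i) fails, and let $\sigma=a(S)+a(T)$. Then $a(R)\in\{0,\sigma\}$ for every $R\in[S,T]$ of size $s+1$.

Let $k=|S\setminus T|$, and let $a_{(1)}\le\dots\le a_{(2k)}$ be the entries of $a$ on $S\triangle T$. Suppose that $a_{(1)}<a_{(2k-1)}$ and $a_{(2)}<a_{(2k)}$. Add to $S\cap T$ one player from each of these two pairs and $k-1\le2k-4$ fixed further players of $S\triangle T$. This produces at least three values of $a(R)$, which is impossible. Hence all entries on $S\triangle T$, with at most one exception, equal some number $\beta$.

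If there is an exception, then $a(S)\ne a(T)$. Adding a non-exceptional player to $S$, and one to $T$, shows that $\{a(S)+\beta,a(T)+\beta\}=\{0,\sigma\}$. Summing gives $\beta=0$. Then $a(S)$ or $a(T)$ is zero, a contradiction.

Thus $a(R)=a(S)+\beta(|R|-s)$ on $[S,T]$. This affine function of $|R|$ is nonzero at $s$. Since (i) fails, it vanishes at $s+1$ or at $s-1$. So it vanishes nowhere else.
\end{proof}

Let $s$ be a kink at level $t$, let $t'>t$ be another level, and let $a^0\in\R^N$ satisfy $a^0(N)=0$. Define a game by $v_0(N)=0$ and, for non-trivial $R$,
\[
v_0(R)=\begin{cases}g_{t'}(|R|)&\text{if }a^0(R)=0,\\ g_t(|R|)&\text{otherwise.}\end{cases}
\]
For $\delta>0$, let $v_S$ arise from $v_0$ by adding $\delta$ to the value of $S$.

\begin{lemma}\label{lem:hide}
Let $\mathcal H$ be a family of coalitions of size $s$ on which $a^0$ does not vanish. Suppose that for all $S,T\in\mathcal H$ with $|S\setminus T|\ge3$ there is $R\in[S,T]$ with
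\begin{equation}\label{eq:shield}
|R|\ne s\pm1\qquad\text{and}\qquad v_0(R)+v_0(R')>2g_t(s).
\end{equation}
Then for all small $\delta>0$ there is $\varepsilon>0$ such that approximating $\nu$ on the games $v_0$ and $v_S$, $S\in\mathcal H$, takes at least $|\mathcal H|/(3n^4)$ excess queries.
\end{lemma}

\begin{proof}
In $v_0$, every level set of the point $0$ is closed under complements, so $\nu(v_0)=0$. In $v_S$, one level set of $0$ consists of $S$ and the non-trivial coalitions with $a^0(R)=0$. It is not balanced, by (B2), so $\nu(v_S)\ne0$. Choose $\varepsilon<\frac12\min_{S\in\mathcal H}\|\nu(v_S)\|$.

Let $2\delta$ be smaller than the margin in the kink inequality and than the margins in \eqref{eq:shield}. Break ties in the answers by a fixed order. Say that a query $(y,L)$ \emph{exposes} $S\in\mathcal H$ if $S$ is outside $L$ and
\[
v_0(S)+\delta-y(S)\ \ge\ \max\{v_0(R)-y(R)\colon\chi_R\notin L\}.
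\]
A query that does not expose $S$ has the same answer in $v_0$ and in $v_S$.

Suppose that one query exposes $S$ and $T$ with $|S\setminus T|\ge3$. Choose $a$ orthogonal to $L$ with $a(S)\ne0$ and $a(T)\ne0$. Apply Lemma \ref{lem:cube}, using the kink inequality in case (i) and \eqref{eq:shield} in case (ii). We obtain $R$ and $R'$, both outside $L$, with
\[
v_0(R)+v_0(R')>v_0(S)+v_0(T)+2\delta.
\]
Since $y(R)+y(R')=y(S)+y(T)$, this contradicts the sum of the two exposure inequalities. Hence the coalitions exposed by a query are within two exchanges of one another, and there are at most $n^4$ of them.

Let an algorithm make at most $k$ queries, and draw $S$ uniformly from $\mathcal H$. With the same random bits, its runs on $v_0$ and $v_S$ differ with probability at most $kn^4/|\mathcal H|$. No output is correct for both games, so this probability is at least $1/3$.
\end{proof}

\begin{proposition}\label{prop:lower}
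Let $s$ be a kink with $4\le s\le n-4$. Then, for suitable $V$ and $\varepsilon$, approximating $\nu$ takes at least $\binom ns/(3n^5)$ excess queries. If $\uu$ is normalized and $s$ is a kink at a negative level, then it takes at least $\binom ns^{1/2}/(3n^7)$ queries on balanced games.
\end{proposition}

\begin{proof}
In both constructions, $a^0_n$ is chosen so that $a^0(N)=0$.

For the first claim, let $a^0_1=-(s+1)$ and $a^0_i=1$ for $1<i<n$. A coalition $R$ that contains $1$ but not $n$ has $a^0(R)=|R|-s-2$. Let $\mathcal H$ consist of all such coalitions of size $s$. Since $u_{s+2}^{-1}$ is onto $\R$, we can choose $t'>t$ with $g_{t'}(s+2)+g_t(s-2)>2g_t(s)$. Then every $R\in[S,T]$ of size $s+2$ satisfies \eqref{eq:shield}. Finally, $|\mathcal H|=\binom{n-2}{s-1}\ge\binom ns/n$.

For the second claim, let $t<0=t'$, $m=\lfloor(n-3)/2\rfloor$ and $\ell=\lfloor(s-1)/2\rfloor$. Choose two disjoint copies of $\{1,\dots,m\}$ among the players $3,\dots,n-1$. Let $F=\{1\}$ if $s$ is odd, and $F=\{1,2\}$ if $s$ is even. For each $\ell$-subset $X$ of $\{1,\dots,m\}$, let $S_X$ consist of $F$ and both copies of $X$. These coalitions form $\mathcal H$.

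Let $a^0$ be $1$ on the first copy, $1-\ell$ on player $1$, and $0$ on the remaining players other than $n$. Then $a^0(S_X)=1$. Given $X\ne Y$, pick $i\in X\setminus Y$ and $j\in Y\setminus X$. In $S_X$, replace the first copy of $i$ by the second copy of $j$. The result $R\in[S_X,S_Y]$ has size $s$ and $a^0(R)=0$. Hence $v_0(R)+v_0(R')\ge g_t(s)>2g_t(s)$, which is \eqref{eq:shield}. For small $\delta$ all values of all the games are non-positive, so $0$ is in their cores.

Lastly, $\binom ns\le n^4\binom{2m}{2\ell}\le n^5\binom m\ell^2=n^5|\mathcal H|^2$. The first inequality holds because deleting one of the $n-2m\le4$ remaining players costs a factor of at most $n$. The second follows from Vandermonde's identity, whose central term is the largest.
\end{proof}

\begin{theorem}\label{th:main}
Let $\uu$ be an anonymous utility function.
\begin{itemize}
\item[(a)] Let $d=d(\uu)$. Then $\nu$ can be approximated with $\binom nd\cdot\poly$ excess queries and further steps. If $d\ge4$, then for suitable $V$ and $\varepsilon$ at least $\binom nd/(3n^5)$ excess queries are necessary.
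\item[(b)] Let $\uu$ be normalized and $d=d^-(\uu)$. On balanced games, $\nu$ can be approximated with $\binom nd\cdot\poly$ excess queries and further steps. If $d\ge4$, then for suitable $V$ and $\varepsilon$ at least $\binom nd^{1/2}/(3n^7)$ excess queries are necessary.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are Proposition \ref{prop:lower}. The upper bound in (a) follows from Theorem \ref{th:ordinal} and Lemma \ref{lem:upper}. For (b), define $\uu^-$ by $u^-_s(e)=u_s(e)$ for $e\le0$ and $u^-_s(e)=e$ for $e>0$. Then $d(\uu^-)=d^-(\uu)$. On a balanced game both solutions lie in the core, where the two utility functions agree. So the solutions coincide, and (a) applies to $\uu^-$.
\end{proof}

\begin{corollary}\label{cor:weights}
Let $q(1),q(2),\dots$ be positive rationals whose bit lengths grow polynomially. The weighted prenucleolus with $q_S=q(|S|)$ can be computed exactly on rational games, with a number of excess queries polynomial in $n$ and the bit length of the values, if and only if
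\[
q(s-1)+q(s+1)=2q(s)\quad\text{for all large }s.
\]
On balanced games the same holds with $\ge$ in place of $=$.
\end{corollary}

\begin{proof}
If the condition holds, then the relevant depth is bounded independently of $n$. Apply Theorem \ref{th:main} with the rounding of Corollary \ref{cor:exact}(b). Otherwise there are arbitrarily large kinks $s$, at level $t=\pm1$ in general and at $t=-1$ in the balanced case. For fixed $s$, Proposition \ref{prop:lower} gives the lower bound $\Omega(n^{s/2-7})$. The numbers $t'$ and $\delta$ can be chosen rational and independent of $n$. So the bit length of the hard games is bounded by a polynomial in $n$ whose degree does not depend on $s$.
\end{proof}

\section{Convex games}\label{sec:convex}

The games used above were built for the purpose. In this section we show that quasiconvexity also decides the complexity on a classical class. A game is convex if all mixed differences
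\[
v(S\cup\{i,j\})-v(S\cup\{i\})-v(S\cup\{j\})+v(S),\qquad i\ne j,\quad i,j\notin S,
\]
are non-negative. Convex games are balanced (Shapley, 1971). A \emph{value query} asks for $v(S)$.

To treat all $n$ at once, we let utility depend on the share of a coalition in the population.

\begin{definition}
A share utility is a continuous function $U\colon(0,1)\times\R\to\R$ such that the functions $U(\sigma,\cdot)$ are strictly increasing, vanish at $0$ and have a common range. It defines $u_s(e)=U(s/n,e)$. For a level $t<0$, define $\varphi_t(\sigma)>0$ by $U(\sigma,-\varphi_t(\sigma))=t$. We require that, for each such $t$, $\max_{0<s<n}\varphi_t(s/n)$ is bounded by a polynomial in $n$.
\end{definition}

The function $\varphi_t(\sigma)$ is jointly continuous in $(t,\sigma)$. All $\varphi_t$ are convex if and only if $U$ is quasiconvex on $(0,1)\times(-\infty,0)$.

\begin{theorem}\label{th:convex}
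Let $U$ be a share utility.
\begin{itemize}
\item[(a)] If $U$ is quasiconvex on $(0,1)\times(-\infty,0)$, then the $\uu$-prenucleolus of a convex game can be approximated with $\poly$ value queries and further steps.
\item[(b)] Otherwise there is a constant $\varepsilon>0$ such that finding $x$ with $\|x-\nu\|_1\le\varepsilon$ takes $2^{\Omega(n)}$ value queries, even on convex games whose values are bounded by a polynomial in $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $d^-(\uu)=0$, so by Theorem \ref{th:main}(b) it suffices to answer excess queries. If three of the sets $S$, $T$, $S\cap T$, $S\cup T$ have their characteristic vectors in $L$, then so does the fourth. In other words, the coalitions outside $L$ form a triple family. Minimizing a submodular function, here $y(S)-v(S)$, over a triple family reduces to polynomially many ordinary submodular minimizations (Gr\"otschel, Lov\'asz and Schrijver, 1988, Section 10.4; Goemans and Ramakrishnan, 1995). These take strongly polynomial time (Schrijver, 2000).

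(b) We construct a convex game in which the coalitions of one non-convex size are decisive. We then plant a perturbation among them, using the technique of Svitkina and Fleischer (2011).

\medskip\noindent\emph{Step 1: the base game.}
Fix $t<0$ such that $\varphi=\varphi_t$ is not convex. There are $0<\sigma_1<\sigma_2<1$ and $\rho\in\R$ such that $\psi(\sigma)=\varphi(\sigma)-\rho\sigma$ satisfies $\psi(\sigma_1)=\psi(\sigma_2)$ and
\[
\Gamma:=\max_{[\sigma_1,\sigma_2]}\psi-\psi(\sigma_1)>0.
\]
We may assume that $\rho\ge0$. Indeed, all our games have $v(N)=0$. Replacing $U(\sigma,\cdot)$ by $U(1-\sigma,\cdot)$ and $v(S)$ by $v(N\setminus S)$ preserves convexity and turns $\nu$ into $-\nu$.

Let $I\subset(0,1)$ be a compact interval containing $[\sigma_1,\sigma_2]$ and $[1-\sigma_2,1-\sigma_1]$. Fix $\eta=\min\{1,\Gamma/8,\frac13\min_I\varphi\}$. Let $n$ be large, and put $\Phi=\max_s\varphi(s/n)$.

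Partition $N$ into blocks $P$, $M$, $Q$ with $|P|=\lceil\sigma_1n\rceil$ and $|P\cup M|=\lfloor\sigma_2n\rfloor$, and let $m=|M|$. For a coalition $S$, let $\xi_P$, $\xi$, $\xi_Q$ be the fractions of $P$, $M$, $Q$ that belong to $S$. Let $\mathrm{sp}(S)$ be the number of the blocks $P,Q$ that $S$ meets without containing them. Call $S$ \emph{split} if $\mathrm{sp}(S)>0$. Define $v_0=-f$, where
\begin{align*}
f={}&K\,\mathrm{sp}+\eta\xi(1-\xi)+2\eta\xi(2-\xi_P-\xi_Q)\\
&+(1-\xi_Q)\Big(\frac{\rho m}n\xi+c\,\xi_P\Big)+\xi_Q\big(b(1-\xi)+c'(1-\xi_P)\big).
\end{align*}
Then $f(\emptyset)=f(N)=0$. The coalitions that are not split have the forms $X$, $N\setminus X$, $P\cup X$ and $Q\cup X$ with $X\subseteq M$. In particular,
\[
f(P\cup X)=\eta\xi(3-\xi)+\frac{\rho|X|}n+c,\qquad f(Q\cup X)=\eta\xi(3-\xi)+b(1-\xi)+c'.
\]

The parameter $b\in[0,m\Phi]$ is chosen in Step 2. Let $c$ be the least number for which all coalitions $P\cup X$ have level at most $t$ at the point $0$. Define $c'=c'(b)$ in the same way for the coalitions $Q\cup X$. Taking $X=\emptyset$ and $X=M$, respectively, shows that $c,c'\ge\eta$. Also $c,c'\le\Phi$. Let $F$ be the maximum of $f$ over the coalitions that are not split, and put $K=\Phi+3F+2$. All values are $O(n\Phi)$.

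The function $\mathrm{sp}$ is submodular, so the mixed differences of $v_0$ within $P$ and within $Q$ are non-negative. For pairs of players from $M\times M$, $M\times P$, $M\times Q$ and $P\times Q$ they are at least
\begin{equation}\label{eq:margins}
\frac{2\eta}{m^2},\qquad\frac{2\eta}{m|P|},\qquad\frac{2\eta}{m|Q|},\qquad\frac{\eta}{|P||Q|},
\end{equation}
respectively. Thus $v_0$ is convex.

Let $k$ be a size of $X$ for which $P\cup X$ has level exactly $t$ at $0$. This size maximizes $\psi(|P\cup X|/n)-\eta\xi(3-\xi)$. The second term is at most $\Gamma/4$ in absolute value, so $\psi((|P|+k)/n)\ge\psi(\sigma_1)+\Gamma/2$ for large $n$. By continuity, $k(m-k)/m^2\ge2\theta$ for a constant $\theta\in(0,1)$.

Let $J(b)$ be the set of sizes of $X$ for which $Q\cup X$ has level exactly $t$ at $0$. For each $j$, the set $\{b\colon j\in J(b)\}$ is closed. Moreover, $J(m\Phi)=\{m\}$.

\medskip\noindent\emph{Step 2: the choice of $b$.}
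Write $x^0=\nu(v_0)$. This point is constant on each block by symmetry, and it lies in the core. Therefore $\|x^0\|_1\le3F$. We choose $b$ so that
\begin{equation}\label{eq:star}
\begin{array}{l}
\text{at $x^0$, every $P\cup X$ with $|X|=k$ has level $t$,}\\
\text{and every $Q\cup X$ has level at most $t$.}
\end{array}
\end{equation}
Let $\tau_1$ and $\tau_2(b)$ be the highest levels at $0$ of the coalitions $X$ and $N\setminus X$, respectively, where $\emptyset\ne X\subseteq M$. All other coalitions have level at most $t$ at $0$. The function $\tau_2$ is continuous and decreasing, with $\tau_2(0)=0\ge\tau_1$ and $\tau_2(m\Phi)\le t$. Choose $b_0\in[0,m\Phi]$ with $\tau_2(b_0)=\max\{\tau_1,t\}$. Let $\zeta$ denote the payoff of each player of $M$ at $x^0$.

Case 1: $\tau_1\ge t$. Take $b=b_0$. The highest level at $0$ is $\tau_1$, and it is attained by some $X$ and by some $N\setminus Y$, where $X,Y\subseteq M$. No level at $x^0$ exceeds $\tau_1$, so $\zeta=0$. Hence the coalitions $X$ and $N\setminus X$ have the same levels at $x^0$ as at $0$. If $x^0(P)=-x^0(Q)$ were nonzero, some $P\cup X$ or $Q\cup X$ would have a level above $t$ at $x^0$. Then $0$ would be lexicographically better. So $x^0=0$, and \eqref{eq:star} holds.

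Case 2: $\tau_1<t$. Take the least $b\in[b_0,m\Phi]$ for which $J(b)$ contains some $j\ge m-k$. All levels at $0$ are at most $t$, so the same is true at $x^0$. In particular, $x^0(S)\ge0$ whenever $S$ has level $t$ at $0$. Let $\pi=x^0(P\cup X)$ for $|X|=k$. Then $\pi\ge0$, and the coalitions $Q\cup X$ give
\[
-\pi+(j+k-m)\zeta\ge0\qquad\text{for all }j\in J(b).
\]
If $b=b_0$, then some $N\setminus Y$ has level $t$ at $0$, so $\zeta\le0$. If $b>b_0$, then by closedness $J(b)$ also contains some $j<m-k$. Either way, $(j+k-m)\zeta\le0$ for some $j\in J(b)$. So $\pi=0$, and \eqref{eq:star} holds.

\medskip\noindent\emph{Step 3: the perturbation.}
For $Z\subseteq M$ with $|Z|=k$, put
\[
\omega_Z(S)=\frac{|S\cap Z|-k\xi}m,\qquad h_Z=\big(\max\{0,\omega_Z-\theta\}\big)^2,\qquad v_Z=v_0+\eta\,\xi_P(1-\xi_Q)h_Z.
\]
The function $\omega_Z$ is additive, with coefficients at most $1/m$ in absolute value. Hence $0\le h_Z\le1$, and the first and mixed differences of $h_Z$ are at most $2/m$ and $2/m^2$ in absolute value. By \eqref{eq:margins}, $v_Z$ is convex. Moreover, $v_Z(P\cup Z)\ge v_0(P\cup Z)+\eta\theta^2$, while the values of the coalitions $Q\cup X$ are unchanged.

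Choose $t'\in(t,0)$ with $\varphi_t-\varphi_{t'}\le\eta\theta^2/2$ on $I$. Let $\varepsilon'=\min_I(\varphi_t-\varphi_{t'})>0$. These numbers do not depend on $n$. Consider the game $v_Z$ and a preimputation $x$ with $\|x-x^0\|_1<\varepsilon'$. By \eqref{eq:star}, the coalition $P\cup Z$ has level at least $t'$ at $x$, and every $Q\cup X$ has level below $t'$. A split coalition has excess at most $-K+\eta+3F+1\le-\Phi$, hence level at most $t$.

So the level set at $t'$ has a member with $\xi_P-\xi_Q>0$ and none with $\xi_P-\xi_Q<0$. By (B2) it is not balanced. Therefore $\|\nu(v_Z)-x^0\|_1\ge\varepsilon'$, and for $\varepsilon=\varepsilon'/3$ no output is correct for both $v_0$ and $v_Z$.

For fixed $S$ and uniformly random $Z$, the inequality of Hoeffding (1963) for sampling without replacement gives
\[
\Pr[v_Z(S)\ne v_0(S)]\le\Pr[\omega_Z(S)>\theta]\le\exp(-2\theta^2m).
\]
As in Lemma \ref{lem:hide}, at least $\frac13\exp(2\theta^2m)=2^{\Omega(n)}$ queries are needed.
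\end{proof}

The weights $|S|^\alpha$ correspond to $U(\sigma,e)=e/\sigma^\alpha$ and $\varphi_t(\sigma)=|t|\sigma^\alpha$. They fall under (a) if $\alpha\le0$ or $\alpha\ge1$, and under (b) if $0<\alpha<1$. For fixed rational $\alpha$, comparisons take polynomial time.

The hardness persists for explicitly given games. In a \emph{graph game} the players are the vertices of a graph with non-negative edge weights, and $v(S)$ is the total weight of the edges inside $S$. These games are convex, and the nucleolus gives every player half of its weighted degree (Deng and Papadimitriou, 1994).

\begin{proposition}\label{prop:np}
For every rational $\alpha\in(0,1)$, it is NP-hard to approximate within $n^{-5}$ the weighted prenucleolus of graph games with weights $q_S=|S|^\alpha$.
\end{proposition}

\begin{proof}
It is NP-hard to decide whether a cubic graph $G$ on a set $M$ of $m=2k$ vertices has a bisection with at most $\ell$ edges (Bui, Chaudhuri, Leighton and Sipser, 1987). We may assume that $m$ is large and $\ell\le3m/2$.

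Add two players $p$ and $r$, so that $n=m+2$. Give the edges of $G$ weight $\eta=m^{-4}$. Join each vertex of $M$ to $r$ with weight $1-3\eta$, and join $p$ to $r$ with a weight $K$ chosen below. Let $v(S)$ be minus the weight of the edges leaving $S$. This game differs by an additive game from the graph game with doubled weights, so it suffices to treat $v$.

Put $H=(n-1)^\alpha$, $\delta_1=2/(1+H)$, $\lambda=\delta_1-3\eta$ and $\delta^*=\lambda(k+1)^{1-\alpha}/\alpha$. Define
\[
\Psi(\delta)=\delta H+\max_{X\subseteq M}\big(\delta(|X|+1)^\alpha-\lambda|X|-\eta\,\cut_G(X)\big),
\]
where $\cut_G(X)$ counts the edges of $G$ leaving $X$. This function is piecewise linear, with slopes in $[H,2H]$.

On $[0,m]$, the function $j\mapsto\delta^*(j+1)^\alpha-\lambda j$ has its maximum at $k$, and its second derivative is $-\Omega(m^{-2})$. Since $\eta\,\cut_G(X)=O(m^{-3})$, we get $\Psi(\delta^*)=\Psi_0-\eta\ell^*$. Here $\ell^*$ is the size of a minimum bisection and $\Psi_0=\delta^*H+\delta^*(k+1)^\alpha-\lambda k$.

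Choose a rational $K>0$ with $|2K-\Psi_0+\eta(\ell+\frac12)|\le\eta/4$, and let $\delta_2=\Psi^{-1}(2K)$. Then $\delta_2=\delta^*+O(m\eta)>\delta_1$. Let $x$ be the preimputation with $x_i=\delta_1-1$ on $M$ and $x_p=K-\delta_2H$. For $X\subseteq M$ we have
\begin{align*}
-e(X,x)&=\lambda|X|+\eta\,\cut_G(X),\\
-e(N\setminus X,x)&=(\delta_1H-3\eta)|X|+\eta\,\cut_G(X),\\
-e(X\cup\{p\},x)&=2K-\delta_2H-e(X,x),\\
-e(N\setminus(X\cup\{p\}),x)&=\delta_2H-e(N\setminus X,x).
\end{align*}
For large $m$, the non-trivial coalitions in the first two lines have level at most $-\delta_1$, with equality when $|X|=1$. Those in the last two lines have level at most $-\delta_2$. Equality holds there for $N\setminus\{p\}$, and for $X^*\cup\{p\}$, where $X^*$ attains the maximum in $\Psi(\delta_2)$.

The coalitions $\{i\}$ and $N\setminus\{i\}$, $i\in M$, form a balanced family that spans the coalitions of the first two lines. Together with $N\setminus\{p\}$ and $X^*\cup\{p\}$ they form a balanced family that spans $\R^N$. By (B3) and Theorem \ref{th:kohlberg}, $x=\nu$.

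Finally, $\Psi(\delta_2)-\Psi(\delta^*)$ is within $\eta/4$ of $\eta(\ell^*-\ell-\frac12)$. So $\nu_p-(K-\delta^*H)=H(\delta^*-\delta_2)$ is at least $\eta/8$ if $\ell^*\le\ell$, and at most $-\eta/8$ otherwise. Accuracy $n^{-5}$ separates the two cases.
\end{proof}

\section{Matching games}\label{sec:matching}

Theorem \ref{th:main} concerns algorithms that see the game only through excess queries. A particular class may offer more structure, and matching games are an example. The players are the vertices of a graph with non-negative rational edge weights $w$, and $v(S)$ is the maximum weight of a matching inside $S$. The core may be empty.

\begin{lemma}\label{lem:exchange}
Let $v$ be a matching game, $x\in\R^N$, and $L$ a subspace. Let $S_0$ have maximum excess among the coalitions of size $s$. If some coalition of size $s$ is outside $L$, then the maximum excess among such coalitions is attained by a coalition that differs from $S_0$ in at most four players.
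\end{lemma}

\begin{proof}
We may assume that $\chi_{S_0}\in L$. Let $S$ attain the maximum outside $L$, and let $\mu_0$ and $\mu$ be optimal matchings of $S_0$ and $S$. The components of the graph $(N,\mu\triangle\mu_0)$ are paths, cycles and isolated vertices. A vertex of degree two lies in $S\cap S_0$. So each component contains at most two players of $S\triangle S_0$.

For a union $D$ of components, let $S_D=(S_0\setminus D)\cup(S\cap D)$. Let $\mu_D$ arise from $\mu_0$ by switching the edges of $\mu\triangle\mu_0$ inside $D$. Then $\mu_D$ is a matching inside $S_D$. The vector $\chi_{S_D}-\chi_{S_0}$, the size change $|S_D|-s$, and the gain $w(\mu_D)-x(S_D)-e(S_0,x)$ are all additive over the components of $D$.

The size changes of the components lie in $\{-2,\dots,2\}$ and sum to zero. Hence the components can be partitioned into groups with size changes $(0)$, $(1,-1)$, $(2,-2)$, $(2,-1,-1)$ or $(-2,1,1)$. Each group $D$ satisfies $|S_D|=s$ and $|S_D\triangle S_0|\le4$. By the choice of $S_0$, its gain is non-positive.

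Since $\chi_S-\chi_{S_0}\notin L$, some group $D$ has $S_D$ outside $L$. Its gain is at least the sum of all gains, which is $e(S,x)-e(S_0,x)$. Therefore $e(S_D,x)\ge e(S,x)$.
\end{proof}

\begin{theorem}\label{th:matching}
For every anonymous utility function, the $\uu$-prenucleolus of a matching game, balanced or not, can be approximated in polynomial time with comparisons as the only access to $\uu$. For rational size-dependent weights, the weighted prenucleolus and a characterization set for it can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
By Theorem \ref{th:ordinal} and Corollary \ref{cor:exact}, it suffices to answer a complaint query $(x,L)$. Complete the graph with edges of weight zero. Then every coalition has an optimal matching that leaves at most one member uncovered.

Fix a size $s$, and give each edge $ij$ the weight $w_{ij}-x_i-x_j$. Add $n-s$ new vertices, each joined to all players with weight zero. If $s$ is odd, add one more vertex, joined to each player $i$ with weight $-x_i$. Find a perfect matching of maximum weight (Edmonds, 1965). The players not matched to the $n-s$ new vertices form a coalition $S_0$ of maximum excess among those of size $s$.

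By Lemma \ref{lem:exchange}, evaluating $O(n^4)$ coalitions finds a coalition of size $s$ outside $L$ with maximum excess, if there is one. It has the highest level among these coalitions. Comparing the at most $n-1$ sizes answers the query.
\end{proof}

\section{Conclusion}

We have shown that nonlinearity of the utility function is no obstacle to approximating the $\uu$-prenucleolus. For anonymous utilities, the obstacle is the failure of quasiconvexity in size and excess. Its depth determines the number of excess queries, up to factors polynomial in the number of players and of digits. For share utilities, quasiconvexity at negative excesses separates polynomial from exponential complexity on convex games. On matching games the obstacle disappears.

Some questions are left open. On balanced games, the two bounds of Theorem \ref{th:main}(b) differ by a square. Theorem \ref{th:ordinal} applies to non-anonymous utilities, but we have not classified these. Finally, our algorithms use the ellipsoid method, and combinatorial ones would be of interest.

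\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bui, T.N., Chaudhuri, S., Leighton, F.T., Sipser, M. (1987). Graph bisection algorithms with good average case behavior. \emph{Combinatorica} 7, 171--191.

Deng, X., Papadimitriou, C.H. (1994). On the complexity of cooperative solution concepts. \emph{Mathematics of Operations Research} 19, 257--266.

Derks, J., Haller, H. (1999). Weighted nucleoli. \emph{International Journal of Game Theory} 28, 173--187.

Dornai, Zs., Pint\'er, M. (2024). TU-games with utilities: the prenucleolus and its characterization set. arXiv preprint, July 2024.

Dornai, Zs., Pint\'er, M. (2025). Characterizations of the u-prenucleolus by dually-u-essential coalitions. \emph{Annals of Operations Research} 349, 1575--1607.

Ebert, D., Ellerbrock, A. (2026). Nucleolus computation by non-zero-constrained optimization. Preprint.

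Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards} 69B, 125--130.

Eisner, M.J., Severance, D.G. (1976). Mathematical techniques for efficient record segmentation in large shared databases. \emph{Journal of the ACM} 23, 619--635.

Faigle, U., Kern, W., Kuipers, J. (2001). On the computation of the nucleolus of a cooperative game. \emph{International Journal of Game Theory} 30, 79--98.

Goemans, M.X., Ramakrishnan, V.S. (1995). Minimizing submodular functions over families of sets. \emph{Combinatorica} 15, 499--513.

Gr\"otschel, M., Lov\'asz, L., Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Grotte, J.H. (1970). Computation of and observations on the nucleolus, the normalized nucleolus, and the central games. Master's thesis, Cornell University.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

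Huberman, G. (1980). The nucleolus and the essential coalitions. In \emph{Analysis and Optimization of Systems}, Springer, 416--422.

Kohlberg, E. (1971). On the nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 20, 62--66.

Kohlberg, E. (1972). The nucleolus as a solution of a minimization problem. \emph{SIAM Journal on Applied Mathematics} 23, 34--39.

K\"onemann, J., Pashkovich, K., Toth, J. (2020). Computing the nucleolus of weighted cooperative matching games in polynomial time. \emph{Mathematical Programming} 183, 555--581.

K\"onemann, J., Toth, J. (2020). A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853.

Lu, T., Xiao, H., Fang, Q. (2026). Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288.

Maschler, M., Potters, J.A.M., Tijs, S.H. (1992). The general nucleolus and the reduced game property. \emph{International Journal of Game Theory} 21, 85--106.

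Nisan, N., Segal, I. (2006). The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory} 129, 192--224.

Schmeidler, D. (1969). The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17, 1163--1170.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B} 80, 346--355.

Shapley, L.S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1, 11--26.

Solymosi, T. (2019). Weighted nucleoli and dually essential coalitions. \emph{International Journal of Game Theory} 48, 1087--1109.

Svitkina, Z., Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40, 1715--1737.

\endgroup
\end{document}
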